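\documentclass[10pt,aps,prl,amssymb,amsmath,amsfonts,twocolumn]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Logarithmic law of packet loss at the onset of congestion in acyclic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent Losses at the onset of congestion are commonly estimated by treating links as independent, which makes them proportional to the path length. Here we bound the losses of the interacting network. It has Poisson sources of constant rate, fixed routes of mean length $a$, and first-in-first-out links with exponential transmission times and buffers of at least $c$ packets. Suppose that the routes create no cycle of links and that demand exceeds capacity by at most a factor $\e^\gamma\geqslant1$. We prove that the fraction of packets lost is at most $2\gamma+C\log(1+a)/c$, with an absolute constant $C$, whatever the size and heterogeneity of the network. A lower bound of the same order holds when this quantity is small, no path is much longer than $a$, and a fixed share of the load is on links with buffers of order $c$ and overload of order $\gamma$. For networks with cycles the upper bound holds with an extra term, which is small when the bandwidth--delay product is large compared with $a$. The proof rests on an entropy inequality for a queue that drops packets.
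\end{abstract}

\maketitle

A packet sent across the Internet passes through a chain of memory buffers, any of which will discard it if full. This hardly ever happens while capacity comfortably exceeds demand. At the onset of congestion, however, each queue performs a nearly unbiased random walk, and an isolated link with room for $c$ packets loses a fraction of order $1/c$ of its traffic in strongly correlated bursts \cite{local}. Stepanenko, Yurkevich, Constantinou and Lerner \cite{SYCL} assembled such links into a heterogeneous network, with loads set by betweenness and with the mismatch between load and capacity spread over a \emph{criticality width} $\gamma$. Treating the links as independent, they found intermittent losses with mean of order $a\gamma$ along a path of $a$ links, and hence permanent congestion once $a\gamma\gtrsim1$.

The links are not independent, and their interaction works in two directions. A dropped packet relieves the links further along its path. But an overflowing buffer also distorts the traffic it transmits, and where routes cross the distortion passes from one flow to another. The question is whether such distortions can accumulate and congest a large network. We show that they cannot when the routing is acyclic. For Poisson sources and exponential transmission times, the additive estimate $a(\gamma+1/c)$ of the mean loss is replaced by $\gamma+\log(1+a)/c$. This is an upper bound, up to a constant, for every such network. It is also the true order for a broad class of them, including networks with a scale-free load distribution.

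With infinite buffers and loads below capacity, independence is exact in the stationary state \cite{Burke,Kelly}. Dropping packets destroys this product form. Earlier rigorous results include bounds obtained by comparison with modified product-form systems \cite{vanDijk} and asymptotics for long lines of lossy servers \cite{MS}. The thinning of flows by upstream losses has been studied in fluid models \cite{jungle}. For a single stream on a line, a logarithmic upper bound can be obtained from monotonicity, since extra arrivals only add departures. Monotonicity fails when routes cross: removing one packet advances others, which may then overflow a different buffer. We know of no earlier bound of this order for networks with crossing routes.

We use entropy instead. Prabhakar, Bambos and Gallager showed that a lossless memoryless queue increases the entropy of its traffic \cite{PG}, and Bramson used an entropy function to prove the stability of first-in-first-out fluid networks \cite{Bramson}. A finite buffer erases information, so the bijection between inputs and outputs behind the first of these results is lost. Our main step is to show how little this costs: of order $1/c$ per dropped packet, up to a logarithm, \emph{for any input}. The cost can then be summed over the network.

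We consider $N$ links and a finite set of paths, each a sequence of distinct links. Packets enter path $p$ as a Poisson process of rate $\lambda_p>0$. Link $i$ holds at most $c_i\geqslant1$ packets, including the one in transmission, and drops any packet that finds it full. It has a Poisson \emph{clock} of rate $\mu_i$, and at each ring the oldest packet, if any, departs. A packet going from link $i$ to link $j$ reaches it after a fixed delay $d_{ij}\geqslant0$. Sources and clocks are independent, and the network starts empty. Reference~\cite{SYCL} takes packets of fixed length, but near criticality an isolated link of our model obeys the same Fokker--Planck equation. The \emph{load} and \emph{imbalance} of a link are
\begin{align}
\Lambda_i&=\sum_{p\ni i}\lambda_p>0\,,& \eta_i&=\log(\Lambda_i/\mu_i)\,.
\end{align}
Both refer to demand, before any losses. With $\Lambda=\sum_p\lambda_p$, put
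\begin{align}
a&=\frac1\Lambda\sum_i\Lambda_i\,,& c&=\min_i c_i\,,& \gamma&=\max_i\,(\eta_i)_+\,,
\end{align}
where $x_+=\max(x,0)$. Thus $a\geqslant1$ is the mean path length.

Draw an arrow $i\to j$ if some path uses $j$ directly after $i$. The network is \emph{acyclic} if the arrows form no directed cycle, and we then set $d=\infty$. Examples are shortest paths on a tree with a separate link for each direction, and routes that first climb and then descend a hierarchy, as in the standard model of interdomain routing \cite{GR}. If there are cycles, we assume that each contains an arrow with delay at least $d>0$. In both cases the links can be numbered so that every backward arrow has delay at least $d$. Set $\omega=\Lambda d/N=\bar\Lambda d/a$, where $\bar\Lambda$ is the mean link load.

Let $\Phi_p$ be the long-run fraction of packets lost on path $p$, and $\bar L_i$ the mean number dropped per unit time at link $i$. The overall loss is
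\[
\Phi=\frac1\Lambda\sum_p\lambda_p\Phi_p=\frac1\Lambda\sum_i\bar L_i\,.
\]
For a random variable $Z$ with law $P$ and a finite measure $\nu$, write $\Ent(Z|\nu)=\E\log(\mathrm dP/\mathrm d\nu)(Z)$ for the relative entropy. Let $K$ be the relative entropy per unit time of all the delivery times in $(0,T]$, with respect to independent Poisson processes of rates $\lambda_p$. It measures the departure from ideal lossless service. Long-run rates are limits along any sequence $T\to\infty$ on which they exist, and the results hold for each such sequence. Below, $C$ and $\kappa$ denote positive absolute constants, which may change from line to line.

\begin{theorem}\label{upper}
For every network as above,
\begin{align}
\Phi&\leqslant\Big(\frac1\Lambda\sum_p\lambda_p\Phi_p^2\Big)^{1/2}\leqslant\Phi_*\,,\label{main}\\
\Phi_*&\equiv2\gamma+C\,\frac{\log(1+a)}{c}+C\sqrt{\frac{\log(2+\omega)}{\omega}}\,,\label{star}
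\end{align}
where the last term is absent if the network is acyclic. If $\Phi_*\leqslant1$, then also $K\leqslant\Lambda\Phi_*^2/2$. If the network is acyclic and all $\eta_i\leqslant-\sigma$, where $2/c\leqslant\sigma\leqslant1$, then
\begin{align}\label{sub}
\Phi\leqslant C\,\frac ac\,\e^{-\sigma c/96}\,.
\end{align}
\end{theorem}

\begin{theorem}\label{lower}
Let the network be acyclic, with $\gamma\leqslant1$ and $\log(1+a)\leqslant c$. Suppose that for some $Q\geqslant1$ no path has more than $Qa$ links, and that the links with $c_i\leqslant Qc$ and $\eta_i\geqslant\gamma/Q$ carry at least a fraction $1/Q$ of $\sum_i\Lambda_i$. Then
\begin{align}
\Phi\geqslant\frac{\kappa}{Q^{3}}\Big[\gamma+\frac{\log(1+a)}c\Big].
\end{align}
\end{theorem}

In particular, consider an acyclic network in which demand equals capacity on every link, all paths have $a$ links, and all buffers have size $c\geqslant\log(1+a)$. Its loss lies between two absolute multiples of $\log(1+a)/c$, however the paths are interwoven.

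We begin with a \emph{single link} with clock rate $\mu$ and buffer size $c$, observed over $(0,T]$. Its \emph{history} consists of the initial queue length $n_0$, the set $A$ of arrival times and the set $S$ of rings, all these times being distinct. Each event is an accepted arrival, a loss, a departure or an idle ring. Let $D$ be the set of departure times, $R$ the set of times of the other three kinds, $L$ the number of losses and $n_T$ the final length. For an infinite buffer, $(D,R,n_T)$ determines the history. This is the classical bijection behind the theorems of Burke and Pitman \cite{Pitman}. For a finite buffer we have to count the histories.

Let $Y$ be an auxiliary queue with an \emph{infinite} buffer, initially empty, with arrivals at the times $D$ and clock $R$. Let $H_1,H_2,\dots$ be the maximal heights of its busy periods. For $\eps>0$ define
\begin{align}
W(D,R)&=\prod_jw(H_j)\,,\\
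w(h)&=\begin{cases}1,&h<c,\\(1-\e^{-\eps})^{-1},&h=c,\\0,&h>c.\end{cases}\notag
\end{align}

\begin{lemma}\label{count}
The sum of $\e^{-\eps L}$ over the histories with given $(D,R,n_T)$ is at most $(1+1/\eps)\,W(D,R)$.
\end{lemma}

\emph{Proof.} Index the events in time order. Let $X_k$ be the number of $R$-events minus the number of $D$-events among the first $k$, so that $Y_k=\max_{0\leqslant j\leqslant k}(X_j-X_k)$. In any compatible history $n_k=n_0+X_k-U_k$, where the nondecreasing sequence $U_k$ counts losses and idle rings. Hence
\begin{align}\label{Yn}
Y_k\leqslant c-n_k\,.
\end{align}
There is therefore no history if $Y$ exceeds $c$. Otherwise, suppose that $m$ busy periods of $Y$ reach $c$. Cut the sequence of events just after the first passage to $c$ in each of them. The resulting $m+1$ pieces depend only on $(D,R)$, and by Eq.~(\ref{Yn}) every history has an empty queue at every cut.

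Within a piece, no idle ring follows a loss. Indeed, between a loss and a later idle ring there are indices $j<k$ with $n_j=c$, $n_k=0$ and $0<n_l<c$ for $j<l<k$. On $[j,k]$ the sequence $U$ is constant, so $Y_l\geqslant X_j-X_l=c-n_l$, and equality holds by Eq.~(\ref{Yn}). Thus $Y$ starts a busy period at $j$ and first reaches $c$ at $k$, where there is a cut.

We claim that the numbers of losses in the pieces determine the history. Fix a piece and measure $X$ from its start. Let $n$ be its initial queue length and $I$ its number of idle rings. The final length is known, so the number of losses fixes $n-I$. In all pieces but the first, $n=0$. In the first, $n+X\geqslant0$ throughout, with equality just before the first idle ring if there is one. Hence $n=\max(n-I,-\min X)$, and both $n$ and $I$ are known.

At the $r$th idle ring of a piece, $n+X$ steps from $r-1$ to $r$, and it stays at least $r$ for the rest of the piece. That ring is therefore the last such step in the piece. This identifies all idle rings, and so $A$ and $S$. Summing over the $m+1$ numbers of losses gives at most $(1-\e^{-\eps})^{-m-1}$. Finally, $(1-\e^{-\eps})^{-1}\leqslant1+1/\eps$. \done

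For $\eps$ of order $1/c$, a busy period of height exactly $c$ has weight of order $c$. This looks expensive, but it is compensated by the higher busy periods, which have weight zero. The reason is that a stream no faster than the clock cannot aim the peak of $Y$ at a prescribed level.

Call $(D,S,R)$ \emph{admissible} if $D\subset S$ are point processes on $(0,\infty)$ adapted to a filtration in which $S$ is Poisson of rate $\mu$, and $R$ is a Poisson process of rate $\mu$ independent of that filtration. Here $R$ is a fresh clock, unrelated to the actual history of the link. Conditionally on the past at a stopping time of the three processes, their future is again admissible. We write $D_s$ and $R_s$ for the numbers of points up to time $s$.

\begin{lemma}\label{peak}
For an admissible triple and an integer $1\leqslant x<c$, let $H$ be the supremum of the walk $c-x+D_s-R_s$ before it hits zero. Then for $0<u\leqslant1$,
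\begin{align}\label{peakeq}
\Prob(H=c)-u\,\Prob(H\geqslant c)\leqslant\frac{28}x\,\e^{-ux/8}\,.
\end{align}
\end{lemma}

\emph{Proof.} We use a Poisson version of the integration by parts that gives the density of a maximum in Malliavin calculus \cite{Nualart}. Take $\mu=1$. For $0\leqslant x<c$ let $\alpha(x)$ be the supremum of $\Prob(H=c)$ over admissible triples. Let $\tau$ be the first time at which $D_s-R_s=\lceil x/2\rceil$. For $t>0$ put $\bar\tau=\min(\tau,t)$ and $\xi=(\bar\tau-R_{\bar\tau})/t$.

The Mecke formula \cite{LP} states that
\[
\E\sum_{s\in R}F(s,R)=\int_0^\infty\E F(s,R\cup\{s\})\,\mathrm ds
\]
for $F\geqslant0$. Apply it, conditionally on $D$, to the indicator of $\{s\leqslant\bar\tau,\ H\geqslant c\}$. Adding a ring at $s$ does not affect the event $\{s\leqslant\bar\tau\}$, on which the walk is below $c$ before $s$. If the walk with the added ring reaches $c$ before zero, the original walk reaches $c+1$ before zero. Hence
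\[
\E[R_{\bar\tau};H\geqslant c]\leqslant\E[\bar\tau;H>c]\,,
\]
or equivalently $\E[\bar\tau/t;H=c]\leqslant\E[\xi;H\geqslant c]$. Now $\bar\tau=t$ unless $\tau<t$. In that case we restart the walk at $\tau$, at distance $\lfloor x/2\rfloor$ from $c$. This gives
\begin{align}\label{rec}
\Prob(H=c)\leqslant\E[\xi;H\geqslant c]+\Prob(\tau<t)\,\alpha(\lfloor x/2\rfloor)\,.
\end{align}
Optional stopping, with $\e^{-y}-1+y\leqslant y^2/2$ for $y\geqslant0$, yields $\E\xi^2\leqslant1/t$ and $\E\e^{q\xi}\leqslant\e^{q^2/(2t)}$ for $q\geqslant0$. For $t\geqslant x/8$, apply Doob's inequality to $\e^{v(S_s-R_s)}$ with $v=x/(8t)\leqslant1$. Since $D\subset S$,
\[
\Prob(\tau<t)\leqslant\e^{-vx/2+2tv^2}=\e^{-x^2/(32t)}\,.
\]

First take $t=x^2/64$. For $x\geqslant13$, Eq.~(\ref{rec}) gives $\alpha(x)\leqslant8/x+\e^{-2}\alpha(\lfloor x/2\rfloor)$. By induction $\alpha(x)\leqslant13/(x+1)$, the cases $x\leqslant12$ being trivial.

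Next take $t=x/(4u)$. The last term of Eq.~(\ref{rec}) is then at most $(26/x)\e^{-ux/8}$. The inequality $y_+\leqslant\e^{qy-1}/q$ with $q=ut=x/4$ gives $\E(\xi-u)_+\leqslant(2/x)\e^{-ux/8}$. Adding the two bounds proves Eq.~(\ref{peakeq}). \done

\begin{lemma}\label{weight}
Let $\eps\geqslant1/c$. For an admissible triple with $D\subset(0,T]$ we have $\E W(D,R)\leqslant\e^{\theta T}$, where
\begin{align}\label{theta}
\theta=\frac{4000\,\mu}{c^2}\exp\Big[-\eps-\frac{c\min(\eps,1)}{48}\Big].
\end{align}
\end{lemma}

\emph{Proof.} Take $\mu=1$, $\eps'=\min(\eps,1)$ and $u=1-\e^{-\eps'}$, so that $u\geqslant\eps'/2\geqslant1/(2c)$. Condition on the past when a busy period of $Y$ first reaches $\lceil c/2\rceil$, and let $H$ be its height. By Lemma~\ref{peak} with $x=\lfloor c/2\rfloor$,
\[
\Prob(H=c)-u\,\Prob(H\geqslant c)\leqslant\beta\equiv(84/c)\,\e^{-\eps'c/48}\,.
\]
For $c=1$ this bound is trivial. Multiplying by $\e^{\eps'}$ gives $\Prob(H=c)-(\e^{\eps'}-1)\Prob(H>c)\leqslant\e\beta$. Since $\eps\geqslant\eps'$,
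\begin{align}
\E w(H)-1&=\frac{\Prob(H=c)-(\e^\eps-1)\Prob(H>c)}{\e^\eps-1}\notag\\
&\leqslant\e\beta\,\e^{-\eps}/u\leqslant\theta c^2/8\,.\label{Ew}
\end{align}

This excess is paid for by the time needed to reach $\lceil c/2\rceil$. Let $h(n)=1+\theta n(n+1)/2$, so that Eq.~(\ref{Ew}) gives $\E w(H)\leqslant h(\lceil c/2\rceil)$. As $D\subset S$, the drift of $h(Y_s)$ is at most $\theta(Y_s+1)-\theta Y_s\leqslant\theta h(Y_s)$. Hence $\e^{-\theta s}h(Y_s)$ is a supermartingale.

Divide the evolution of $Y$ into rounds, each starting before $T$ with $Y=0$. In a round, wait for the time $\zeta$ until either $Y$ reaches $\lceil c/2\rceil$ or time $T$ is reached. In the first case complete the busy period and assign the round the factor $\e^{-\theta\zeta}w(H)$. In the second assign it $\e^{-\theta\zeta}$ and stop. By optional stopping, each factor has conditional mean at most $h(0)=1$. There are finitely many rounds almost surely, so by Fatou's lemma the product of the factors has mean at most $1$. This product is at least $\e^{-\theta T}W$. \done

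We now restore the identity of the packets. Let the link carry paths with rates $\lambda_p$ summing to $\lambda=\mu\e^\eta$, and label each packet by its path. Let $\Pi$ be the law of independent Poisson processes of rates $\lambda_p$ on $(0,T]$. Let $\pi$ be the probability law that gives a buffer content $(p_1,\dots,p_n)$, $n\leqslant c$, a weight proportional to $\prod_k(\lambda_{p_k}/\mu)$. The rest of the network is represented by an arbitrary variable $V$ with a reference probability law $\nu_V$. Put $\nu=\nu_V\otimes\pi\otimes\Pi$.

\begin{lemma}\label{link}
Let $Z$ consist of $V$, the initial content and the labeled arrivals, with any joint law independent of the clock and with $\Ent(Z|\nu)<\infty$. Let $Z'$ consist of $V$, the final content and the labeled departures. For $\eps\geqslant1/c$,
\begin{align}
\Ent(Z'|\nu)\leqslant{}&\Ent(Z|\nu)+(\eta+\eps)\,\E L\notag\\
&+\theta T+\log(1+1/\eps)\,.\label{linkeq}
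\end{align}
\end{lemma}

\emph{Proof.} Let $\Pi_\mu$ be the law of the clock. Define the finite measure $\tilde\nu=\e^{-(\eta+\eps)L}\,\nu\otimes\Pi_\mu$ on pairs $(Z,S)$. By independence,
\[
\Ent(Z,S|\tilde\nu)=\Ent(Z|\nu)+(\eta+\eps)\,\E L\,.
\]
Since $|A|+|S|=|D|+|R|$ and $n_0+|A|=n_T+|D|+L$,
\[
\e^{\eta n_0}\lambda^{|A|}\mu^{|S|}\,\e^{-(\eta+\eps)L}=\e^{\eta n_T}\lambda^{|D|}\mu^{|R|}\,\e^{-\eps L}\,.
\]
Up to a common normalization, the left side is the $\tilde\nu$-density of a history, and the right side is $\e^{-\eps L}$ times the $\nu\otimes\Pi_\mu$-density of $(n_T,D,R)$. Both densities are taken with respect to the same ordered event times.

Under $\tilde\nu$, given the history, $V$ has law $\nu_V$ and the labels are independent with probabilities $\lambda_p/\lambda$. The history alone decides which packets depart or remain, so their labels have the same property. The image of $\tilde\nu$ on $(Z',R)$ therefore has density $\sum\e^{-\eps L}$ with respect to $\nu\otimes\Pi_\mu$, the sum being that of Lemma~\ref{count}. Integrating out $R$, we find that the image $\tilde\nu'$ on $Z'$ satisfies $\tilde\nu'\leqslant f(D)\,\nu$, where
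\[
f(D)=(1+1/\eps)\int W(D,R)\,\Pi_\mu(\mathrm dR)\,.
\]
Relative entropy does not increase under a measurable map. With Jensen's inequality this gives
\begin{align*}
\Ent(Z'|\nu)&\leqslant\Ent(Z'|\tilde\nu')+\E\log f(D)\\
&\leqslant\Ent(Z,S|\tilde\nu)+\log\E f(D)\,.
\end{align*}
The true departures form a subset of $S$ adapted to the filtration generated by $Z$ and the past of $S$. Hence Lemma~\ref{weight} applies, and $\E f(D)\leqslant(1+1/\eps)\e^{\theta T}$. \done

Lemma~\ref{link} allows any correlation between the input of a link and the rest of the network. It can therefore be applied link by link, which gives an \emph{entropy balance} for the whole network: for any choice of $\eps_i\geqslant1/c_i$,
\begin{align}\label{balance}
K\leqslant\sum_i\Big[(\eta_i+\eps_i)\bar L_i+\theta_i+\frac{\log(1+1/\eps_i)}d\Big],
\end{align}
where $\theta_i$ is given by Eq.~(\ref{theta}) with $\mu_i,c_i,\eps_i$.

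To prove it, divide $(0,T]$ into $\max(1,\lceil T/d\rceil)$ equal blocks. Compute the evolution block by block, and within a block link by link in the chosen numbering. Let $t_i$ be the time up to which link $i$ has been computed. The current state $Z$ consists of the content of each buffer $i$ at time $t_i$, together with the following point processes for each path $p$: (i) its source packets in $(t_i,T]$, where $i$ is its first link; (ii) its arrivals at $j$ in $(t_j,t_i+d_{ij}]$, for each pair of consecutive links $i,j$; (iii) its deliveries in $(0,t_i]$, where $i$ is its last link. Under the reference law all these components are independent. The buffers have laws $\pi_i$, and the processes of path $p$ are Poisson of rate $\lambda_p$.

Initially the sources have their reference law, and the buffers and delay lines are empty. The initial relative entropy is thus finite and independent of $T$. When link $j$ is to be computed on a block, all its arrivals in that block are already in $Z$, because backward arrows have delay at least the block length. Its clock on that block has not been used and is independent of $Z$. The step replaces these arrivals by the departures, shifted by the appropriate delays, and updates the buffer. This is the map of Lemma~\ref{link}, with $V$ the remainder of $Z$, and the reference laws before and after it are those of the lemma. At the end the deliveries are a component of $Z$, so their relative entropy is at most that of $Z$. Summing Eq.~(\ref{linkeq}) over all steps, dividing by $T$ and letting $T\to\infty$ proves Eq.~(\ref{balance}).

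\medskip
\emph{Proof of Theorem~\ref{upper}.} Use the variational inequality $\Ent\geqslant\E F-\log\E_\nu\e^F$ with $F=-\sum_p\Phi_pN_p$, where $N_p$ is the number of deliveries on path $p$. The mean number of packets in the network is bounded in time, so $\E N_p/T\to\lambda_p(1-\Phi_p)$. Therefore
\begin{align*}
K&\geqslant\sum_p\lambda_p\big[1-\e^{-\Phi_p}-\Phi_p(1-\Phi_p)\big]\geqslant\frac12\sum_p\lambda_p\Phi_p^2\,.
\end{align*}
Thus $k\equiv\sqrt{2K/\Lambda}$, which is finite by Eq.~(\ref{balance}), bounds the root mean square loss, and hence also $\Phi$. As Eq.~(\ref{main}) is trivial for $\Phi_*>1$, it suffices to show $k\leqslant\Phi_*$ when $\Phi_*\leqslant1$. Take $C=230$ in Eq.~(\ref{star}), and choose
\[
\eps=\frac{48\log(1+a)}c+\frac1{\sqrt\omega}\,,\qquad\eps_i=\eps+(-\eta_i)_+\,.
\]
Then $1/c\leqslant\eps\leqslant1$, $\eta_i+\eps_i\leqslant\gamma+\eps$ and $\mu_i\e^{-\eps_i}\leqslant\Lambda_i$. It follows that $\sum_i\theta_i\leqslant4000\,a\Lambda c^{-2}\e^{-\eps c/48}\leqslant4000\,\Lambda/c^2$. Since $\sum_i\bar L_i=\Lambda\Phi\leqslant\Lambda k$, Eq.~(\ref{balance}) gives
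\[
k^2\leqslant2(\gamma+\eps)k+\frac{8000}{c^2}+\frac{2\log(1+\sqrt\omega)}\omega\,.
\]
Solving this inequality,
\[
k\leqslant2(\gamma+\eps)+\frac{90}c+\sqrt{\frac{2\log(1+\sqrt\omega)}\omega}\leqslant\Phi_*\,.
\]

For Eq.~(\ref{sub}) choose $\eps_i=-\eta_i-\sigma/2\geqslant\sigma/2$. Since $K\geqslant0$, Eq.~(\ref{balance}) gives $\sigma\Phi/2\leqslant Cac^{-2}\e^{-\sigma c/96}$, and $\sigma c\geqslant2$ completes the proof. \done

The logarithm is needed because the network protects itself only by losing packets. A loss $\Phi$ leaves a typical link with spare capacity at most of order $\Phi$. The noise of its own clock then still makes it drop a fraction of its traffic at least of order $c^{-1}\e^{-Cc\Phi}$, and a path contains $a$ such links.

\medskip
\emph{Proof of Theorem~\ref{lower}.} Let $\mathcal B$ be the set of links with $c_i\leqslant Qc$ and $\eta_i\geqslant\gamma/Q$. Put $b=Qa$, $c'=\lceil8Qc\rceil$, $M=\sum_{i\in\mathcal B}\mu_i$ and $v=b\Lambda\Phi/M$. As $M\geqslant a\Lambda/(\e Q)$, we have $\Phi\geqslant v/(\e Q^2)$. It is enough to prove
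\begin{align}\label{v}
v\geqslant\gamma/Q\,,\qquad v\geqslant\kappa\min\{1,\log(1+b)/c'\}\,.
\end{align}
Both the arrival rate and the throughput of link $i$ are at least $\Lambda_i-\sum_{p\ni i}\lambda_p\Phi_p$. The subtracted terms, summed over $\mathcal B$, are at most $b\Lambda\Phi=Mv$. The throughput is at most $\mu_i$, and $\Lambda_i-\mu_i\geqslant\mu_i\gamma/Q$ on $\mathcal B$. This proves the first bound. If $\mu_i(1-v_i)$ denotes the arrival rate, it also shows that $\sum_{i\in\mathcal B}\mu_iv_i\leqslant Mv$.

In a window of length $t/\mu_i$, the number of losses at $i\in\mathcal B$ is at least the number of arrivals minus the number of rings minus $c'$. By acyclicity the arrivals are independent of the rings. Let $S_t$ be Poisson with mean $t$, and put
\[
\psi_t(v)=t^{-1}\,\E(t-vt-S_t-c')_+\,.
\]
This function is convex and nonincreasing. Jensen's inequality over arrivals and windows gives $\bar L_i\geqslant\mu_i\psi_t(v_i)$. Applied once more over $\mathcal B$, it gives $\Lambda\Phi\geqslant M\psi_t(v)$, that is, $v\geqslant b\,\psi_t(v)$ for every $t>0$.

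We may assume $v\leqslant1/8$. Let $v_0=\max(v,1/c')$ and $t=c'/v_0$, so that $8c'\leqslant t\leqslant(c')^2$. By Stirling's formula, $S_t$ takes each integer value in $[t-4c',t-3c']$ with probability at least $\kappa t^{-1/2}\e^{-Cc'v_0}$. There are at least $c'\geqslant\sqrt t$ such values, so
\[
v\geqslant b\,\psi_t(v_0)\geqslant bv_0\,\Prob(S_t\leqslant t-3c')\geqslant\kappa bv_0\,\e^{-Cc'v_0}.
\]
If $c'v\leqslant1$, this gives $c'v\geqslant\kappa b$. Otherwise $c'v>1$ and $\e^{Cc'v}\geqslant\kappa b$. In both cases $c'v\geqslant\kappa\log(1+b)$, which proves Eq.~(\ref{v}). \done

We can now return to the scale-free design of Ref.~\cite{SYCL}. There $c_i=c\ell_i$, and the relative loads $\ell_i\gtrsim1$ have a density proportional to $\ell^{-2-\delta}$. For $\delta>0$ its mean is finite, so links of bounded $\ell_i$ carry a fixed share of the load. Suppose that the imbalances have a bounded symmetric spread independent of $\ell_i$, that the routing is acyclic, and that the longest path is of order $a$. Then both theorems apply, and a small loss is of order $\gamma+\log(1+a)/c$. The hubs do not raise this order, and $a\gamma\gtrsim1$ does not imply congestion.

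This conclusion rests on the distinction between the demand on a link and its actual arrival rate, which an independent-link model identifies. It also concerns averages over the traffic. A thin flow crossing many links, each saturated by one-hop traffic, does collect their losses additively. By Eq.~(\ref{main}), however, paths with $\Phi_p\geqslant z\Phi_*$ carry at most a fraction $z^{-2}$ of the demand.

The bound on $K$ has a direct meaning for the end user. Let $\Phi_*\leqslant1$, and cut the delivery record of each path $p$ into windows of length $n/\lambda_p$, the time needed to send $n$ packets. There are asymptotically $\Lambda T/n$ windows. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals, so the mean entropy per window is at most $n\Phi_*^2/2$. By Pinsker's inequality, the mean total variation distance from a lossless Poisson stream is at most
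\begin{align}
\tfrac12\,\Phi_*\sqrt n\,.
\end{align}
For $n\ll\Phi_*^{-2}$, no test based on the delivery times in a typical window can reliably tell the critical network from an ideal one, however intermittent the losses are. This supports the view of Ref.~\cite{SYCL} that bursts of losses at the onset of congestion need not indicate any appreciable deterioration of service.

Several questions remain open. Our sources do not react to losses, so the feedback loop of a transport protocol lies outside the theorems. The proof uses exponential transmission times, and its constants are far from optimal. For networks with cycles we have only the upper bound, whose last term we do not claim to be sharp, and cycles with no delay are not covered. On the other hand, the proof uses the queueing discipline only through the fact that the choice of the packet to be sent or dropped ignores its route. The entropy balance (\ref{balance}) therefore applies equally to other networks of finite-capacity exponential servers in which these choices depend only on position in the queue.

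\end{document}
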